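# A short proof of the convergence rate of a deep neural network method for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Shen, Wang and Liang state that a penalized obstacle problem is solved to expected $H^1$ accuracy $\epsilon$ by $\mathrm{ReLU}^3$ networks of depth $\lceil\log_2d\rceil+3$ and width $O(\epsilon^{-d})$, trained on $O(\epsilon^{-2d-2}\log(1/\epsilon))$ samples. We give a short, complete proof with these sizes, on Lipschitz domains and with no bound on the weights. Convexity removes the obstacle term before any probability is used. The statistical error then follows from an inequality for two real numbers and a count of sign patterns. The printed statement overlooks the bias of the boundary penalty. We correct this in both natural ways, without changing the rates.

**Keywords:** Obstacle problems; Deep neural networks; Error analysis; Penalty method

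## 1. Introduction

An obstacle problem models a membrane that is clamped along its edge, loaded by a force $f$, and held above a surface $g$. On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with boundary values $h$, its displacement satisfies

$$\min\{-\Delta u-f,\ u-g\}=0\ \text{ in }\Omega,\qquad u=h\ \text{ on }\partial\Omega.$$

Penalizing the constraint is a classical numerical approach [2]. Cheng, Shen, Wang and Liang [1] combined it with the deep Ritz method [3], and their Theorem 3 is the rate quoted in the abstract. Following [4,5], they split the loss into eight terms and bound each by a Rademacher complexity. The complexity estimate is imported from [5], where it rests on chaining, covering numbers and the pseudo-dimension of networks representing derivatives. This route makes the *squared* error $O(\epsilon)$, so it reaches accuracy $O(\sqrt\epsilon)$ rather than the stated $\epsilon$.

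The stated accuracy calls for a statistical error of order $1/N$ in the sample size. For linear equations, Lu et al. [6] and Xu, Li and Huang [7] obtain such rates by localization, using local Rademacher complexities and peeling; see also the survey [8]. The bias of the boundary penalty is studied for linear equations in [9,10]. We know of no other proof of the theorem in [1].

In this note we prove the stated rate without Rademacher complexities, chaining, pseudo-dimension or localization. One pointwise identity replaces the excess loss by a quadratic expression, which we estimate as a whole. The estimate is a direct variant of the offset and shifted symmetrization of Liang, Rakhlin and Sridharan [11] and Zhivotovskiy and Hanneke [12]. It is combined with the layerwise counting idea of Bartlett, Maiorov and Meir [13]. Both steps are proved here. Apart from textbook facts on Sobolev spaces and B-splines, we quote only Warren's bound on sign patterns of polynomials [14], which also underlies pseudo-dimension estimates.

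Section 2 contains the proof. Section 3 gives three examples that explain our formulation of the hypotheses, and Section 4 concludes.

## 2. Error analysis of obstacle problems

Let $f,g,h$ be bounded and $\alpha,\beta>0$. Write $[t]_+=\max\{t,0\}$ and $\|\cdot\|_\partial=\|\cdot\|_{L^2(\partial\Omega)}$. The energies of [1] are

$$\tilde{\mathcal L}(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2-fv+\alpha[g-v]_+^2\Big)dx,\qquad \mathcal L(v)=\tilde{\mathcal L}(v)+\beta\|v-h\|_\partial^2 .$$

There are two possible targets:

- **(A)** $u^*$ minimizes $\mathcal L$ over $H^1(\Omega)$.
- **(B)** $u^*$ minimizes $\tilde{\mathcal L}$ over $\{v\in H^1(\Omega):v=h\text{ on }\partial\Omega\}$.

In [1], $u^*$ is taken as in (B), but the proof of Lemma 1 there omits a boundary term and so treats it as in (A). With target (B) and fixed $\beta$, the theorem is false (Example 1). We prove it for (A) with any fixed $\beta$, and for (B) with $\beta$ of order $\epsilon^{-2}$.

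We assume $u^*\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$. The first condition is that of [1, Lemma 2]. The second is implicit in [1], where $u^*$ is an $H^1$ limit of networks with uniformly bounded values and gradients.

For either target, the Euler equation reads

$$-\Delta u^*=f+2\alpha[g-u^*]_+ .\tag{1}$$

Thus $u^*$, $\nabla u^*$, $\Delta u^*$ and the normal derivative $\partial_\nu u^*$ are bounded. Put

$$r=\partial_\nu u^*+2\beta(u^*-h)\ \text{ on }\partial\Omega,\qquad \gamma=\min\{1,\beta\}.$$

In case (A) the natural boundary condition is $r=0$. In case (B) we have $r=\partial_\nu u^*$, which does not depend on $\beta$.

Besides Green's formula and Poincaré's inequality, we use the Friedrichs and trace inequalities [16]:

$$\|z\|_{H^1}^2\le C\big(\|\nabla z\|_{L^2}^2+\|z\|_\partial^2\big),\qquad \|z\|_\partial^2\le C\|z\|_{L^2}\|z\|_{H^1}.\tag{2}$$

We also use Stein's operator [17, Ch. VI], which extends functions from $\Omega$ to $\mathbb R^d$ boundedly in both $H^2$ and $W^{1,\infty}$.

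### 2.1. Deep neural network approximation

Let $\sigma(t)=[t]_+^3$. A network of depth $L$ consists of $L-1$ fully connected hidden layers with activation $\sigma$, followed by an affine output. Set $\mathcal D=\lceil\log_2d\rceil+3$. Let $\mathcal P$ be the set of all networks $v$ of depth at most $\mathcal D$ and width at most $\mathcal W$ that satisfy the bound assumed in [1, Lemma 4]:

$$\|v\|_{L^\infty(\Omega)}\le\mathcal B,\qquad\|\nabla v\|^2_{L^\infty(\Omega)}\le\mathcal B.\tag{3}$$

As in [1, Theorem 3], the numbers $N$ and $M$ of interior and boundary samples are equal. We pair the independent uniform samples $X_i\in\Omega$ and $Y_i\in\partial\Omega$ as $Z_i=(X_i,Y_i)$, and write

$$\mu(F)=\mathbb EF(Z_1),\qquad\mu_N(F)=\frac1N\sum_{i=1}^NF(Z_i).$$

Then $\mathcal L(v)=\mu(\ell_v)$, and the empirical loss is $\widehat{\mathcal L}(v)=\mu_N(\ell_v)$, where

$$\ell_v(x,y)=|\Omega|\Big(\tfrac12|\nabla v|^2-fv+\alpha[g-v]_+^2\Big)(x)+\beta|\partial\Omega|\,(v-h)^2(y).$$

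The trained network $u_\theta\in\mathcal P$ depends measurably on the samples. Its optimization error is $\mathcal E_{opt}=\widehat{\mathcal L}(u_\theta)-\inf_{\mathcal P}\widehat{\mathcal L}$.

Constants $C$ may depend on $\Omega$, $\alpha$, $\gamma$, $\mathcal B$, the sup norms of $f$ and $g$, and the $H^2$ and $W^{1,\infty}$ norms of $u^*$. They have no other dependence on $\beta$, and none on $\mathcal W$, $N$ or $\epsilon$.

### 2.2. Error decomposition

For $v\in\mathcal P$, put $w=v-u^*$ and define

$$F_v(x,y)=|\Omega|\Big(\tfrac12|\nabla w|^2+\nabla u^*\!\cdot\nabla w+w\Delta u^*\Big)(x)+|\partial\Omega|\Big(\tfrac\gamma2w^2-w\,\partial_\nu u^*\Big)(y).$$

By Green's formula, the part that is linear in $w$ has mean zero. Hence

$$\mu(F_v)=\tfrac12\|\nabla w\|_{L^2}^2+\tfrac\gamma2\|w\|_\partial^2.\tag{4}$$

By (3), we also have $|F_v(x,y)|\le C(|\nabla w(x)|+|w(x)|+|w(y)|)$. Together with (2) and (4), this gives

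$$\|w\|_{H^1}^2\le C\mu(F_v),\qquad|F_v|\le C,\qquad\mu(F_v^2)\le C\mu(F_v).\tag{5}$$

**Lemma 1.** *We have*

$$\mathbb E\|u_\theta-u^*\|_{H^1}^2\le C\Big(\mathcal E_{app}+\mathcal E_{sta}+\mathbb E\mathcal E_{opt}+\beta^{-1}\|r\|_\partial^2\Big),$$

*where*

$$\mathcal E_{app}=\inf_{v\in\mathcal P}\Big(\|v-u^*\|_{H^1}^2+\beta\|v-u^*\|_\partial^2\Big),\qquad\mathcal E_{sta}=\Big[\mathbb E\sup_{v\in\mathcal P}\big(\mu(F_v)-2\mu_N(F_v)\big)\Big]_+ .$$

**Proof.** Expanding the squares and using (1), we find

$$\ell_v-\ell_{u^*}=F_v+\alpha|\Omega|\rho(x)+|\partial\Omega|\Big(\big(\beta-\tfrac\gamma2\big)w^2+rw\Big)(y),$$

where $\rho=[g-v]_+^2-[g-u^*]_+^2+2[g-u^*]_+w$. The function $t\mapsto[t]_+^2$ is convex and its derivative is $2$-Lipschitz, so $0\le\rho\le w^2$. Moreover, $\gamma\le\beta$ and $|rw|\le\beta w^2/2+r^2/(2\beta)$. With $R=|\partial\Omega|\,r(y)^2/(2\beta)$, it follows that

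$$F_v-R\ \le\ \ell_v-\ell_{u^*}\ \le\ F_v+R+\alpha|\Omega|w(x)^2+\tfrac32\beta|\partial\Omega|w(y)^2.\tag{6}$$

Fix $v\in\mathcal P$. In the inequality $\mu_N(\ell_{u_\theta})\le\mu_N(\ell_v)+\mathcal E_{opt}$, apply the lower bound in (6) to $u_\theta$ and the upper bound to $v$. Taking expectations gives

$$\mathbb E\mu_N(F_{u_\theta})\le\mu(F_v)+\alpha\|w\|_{L^2}^2+\tfrac32\beta\|w\|_\partial^2+\beta^{-1}\|r\|_\partial^2+\mathbb E\mathcal E_{opt}.$$

By (4), the infimum over $v$ of the sum of the first three terms is at most $C\mathcal E_{app}$. Finally, $\mathbb E\mu(F_{u_\theta})\le\mathcal E_{sta}+2\mathbb E\mu_N(F_{u_\theta})$, and the first inequality in (5) finishes the proof. □

### 2.3. Approximation error

As in [4–6], we realize a spline as a network. The centered cubic B-spline

$$\varphi(t)=\frac16\sum_{j=0}^4(-1)^j\binom4j\sigma(t+2-j)$$

is supported in $[-2,2]$ and satisfies $\sum_{k\in\mathbb Z}\varphi(t-k)=1$ and $\sum_{k\in\mathbb Z}k\varphi(t-k)=t$; see [18]. For real $n\ge1$ and $k\in\mathbb Z^d$, let $T_k$ be the cube with center $k/n$ and side $1/n$. Writing $a_k$ for the mean of $u$ over $T_k$, define

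$$Qu=\sum_ka_k\varphi_k,\qquad\varphi_k(x)=\prod_j\varphi(nx_j-k_j).$$

The two identities above show that $Q$ preserves affine functions.

**Lemma 2.** *Let $u$ be the Stein extension of $u^*$. Then*

$$\|Qu\|_{W^{1,\infty}}\le C,\qquad\|Qu-u\|_{H^1}\le Cn^{-1},\qquad\|Qu-u\|_\partial\le Cn^{-3/2},$$

*where $C$ depends only on $\Omega$ and the norms of $u^*$.*

**Proof.** This is the usual Bramble–Hilbert argument. Let $T_k^*$ be the cube with center $k/n$ and side $5/n$. On $T_k$, the function $Qz$ involves only the means of $z$ over the $5^d$ small cubes in $T_k^*$. Therefore

$$\|Qz\|_{L^p(T_k)}+n^{-1}\|\nabla Qz\|_{L^p(T_k)}\le C\|z\|_{L^p(T_k^*)},\qquad p=2,\infty.$$

For $p=\infty$, the choices $z=u$ and $z=u-u(k/n)$ give the first claim.

For $p=2$, subtract an affine function from $u$ so that the difference $z$ and its gradient have mean zero on $T_k^*$. Poincaré's inequality gives $\|z\|\le Cn^{-1}\|\nabla z\|\le Cn^{-2}\|\nabla^2u\|$ in $L^2(T_k^*)$. Since $Qu-u=Qz-z$, squaring and summing over $k$ yields

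$$n^2\|Qu-u\|_{L^2}+n\|\nabla(Qu-u)\|_{L^2}\le C\|u\|_{H^2(\mathbb R^d)}.$$

This proves the second claim, and the trace inequality in (2) gives the third. □

The next lemma stores the spline coefficients in a full weight matrix, an idea familiar from ReLU approximation [19].

**Lemma 3.** *On $\overline\Omega$, every function $Qu$ is a network of depth $\lceil\log_2d\rceil+2$ and width at most $Cn^{\lceil d/2\rceil}$.*

**Proof.** Only $O(n)$ values of each $k_j$ matter on $\overline\Omega$. One hidden layer of width $O(n)$ therefore supplies all the factors $\varphi(nx_j-k_j)$ as linear combinations of its outputs. This settles $d=1$.

The identities

$$t^3=\sigma(t)-\sigma(-t),\qquad24ab=\sum_{s,s'=\pm1}ss'(1+sa+s'b)^3$$

show that eight neurons in one layer can multiply two numbers, or pass one on by taking $b=1$. For $d\ge2$, split $x=(x',x'')$ and $k=(k',k'')$ into groups of at most $m=\lceil d/2\rceil$ coordinates. Multiplication along a binary tree produces all $\varphi_{k'}(x')$ and $\varphi_{k''}(x'')$ in $\lceil\log_2m\rceil=\lceil\log_2d\rceil-1$ further layers of width $O(n^m)$. A last hidden layer performs the $O(n^m)$ outer multiplications in

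$$Qu(x)=\sum_{k'}\varphi_{k'}(x')\cdot\Big(\sum_{k''}a_{(k',k'')}\varphi_{k''}(x'')\Big).\qquad\square$$

**Theorem 1.** *There is a constant $\mathcal B_0$, depending only on $\Omega$ and the norms of $u^*$, such that for $\mathcal B\ge\mathcal B_0$, $0<\delta\le1$ and $\mathcal W\ge C\delta^{-d}$,*

$$\mathcal E_{app}\le C(\delta^2+\beta\delta^4).$$

**Proof.** For $d\ge2$, take $v=Qu$ with $n=\delta^{-4/3}$ in Lemmas 2 and 3, and note that $\frac43\lceil d/2\rceil\le d$.

For $d=1$, take $n=1/\delta$ and $v=Qu-q=Q(u-q)$, where $q$ is affine and agrees with $Qu-u$ at both endpoints. Then $v=u^*$ on $\partial\Omega$, and $\|q\|_{W^{1,\infty}(\Omega)}\le C\delta$ by Lemma 2.

In both cases $\|v\|_{W^{1,\infty}(\Omega)}$ is bounded independently of $\delta$, and this determines $\mathcal B_0$. □

### 2.4. Statistical error

**Lemma 4.** *Let $\mathcal G$ be a countable class of measurable functions with $|G|\le\frac12$. Suppose that it has at most $S$ distinct restrictions to any $2N$ points. Then*

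$$\mathbb E\sup_{G\in\mathcal G}\Big(\mu(G)-2\mu(G^2)-\mu_N(G)\Big)\le\frac{4\log S}N.$$

**Proof.** Put $\psi(a,b)=a-2a^2-b=(a-b)(1-a-b)-(a^2+b^2)$. For $|a|,|b|\le\frac12$, the bound $\cosh t\le e^{t^2/2}$ gives

$$\frac{e^{\psi(a,b)/4}+e^{\psi(b,a)/4}}2=e^{-(a^2+b^2)/4}\cosh\frac{(a-b)(1-a-b)}4\le e^{-(a^2+b^2)/4+(a-b)^2/8}\le1.\tag{7}$$

Let $(Z_i')$ be an independent copy of the sample, and set

$$T=\sup_{G\in\mathcal G}\sum_{i=1}^N\psi\big(G(Z_i'),G(Z_i)\big).$$

Averaging first over $(Z_i')$ shows that the left side of the lemma is at most $\mathbb ET/N$.

Now swap $Z_i$ and $Z_i'$ with probability $\frac12$, independently for each $i$. This preserves the law of $T$. Given the $2N$ points, $e^{T/4}$ is at most a sum of $S$ products, one for each restriction. The factors in each product are independent, and each has mean at most $1$ by (7). Thus $\mathbb Ee^{T/4}\le S$, and Jensen's inequality gives $\mathbb ET\le4\log S$. □

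We count restrictions with the following classical result [14], in the form allowing zeros given in [15].

**Warren's bound.** *If $m\ge p$, then $m$ real polynomials of degree at most $s\ge1$ in $p$ variables attain at most $(8esm/p)^p$ sign vectors in $\{-1,0,1\}^m$.*

By repeating polynomials when $m<p$, we may use the bound $(8esm)^p$ for every $m\ge1$.

**Theorem 2.** *For $N\ge2$,*

$$\mathcal E_{sta}\le C\,\frac{\mathcal W^2\log(N\mathcal W)}N.$$

**Proof.** The supremum in $\mathcal E_{sta}$ is unchanged if $v$ ranges over a countable subset of $\mathcal P$ that is dense in the $C^1(\overline\Omega)$ norm. By (5), there is a constant $K$ with $|F_v|\le K/2$ and $\mu(F_v^2)\le K\mu(F_v)/4$.

Let $G_v$ be $F_v/K$ rounded toward zero to a multiple of $1/N$. Then $|G_v|\le\frac12$ and $2\mu(G_v^2)\le\mu(F_v)/(2K)$, so

$$\frac{\mu(F_v)-2\mu_N(F_v)}{2K}\le\mu(G_v)-2\mu(G_v^2)-\mu_N(G_v)+\frac2N.$$

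By Lemma 4, it suffices to show that $\log S\le C\mathcal W^2\log(N\mathcal W)$ for the class $\{G_v\}$.

Fix $2N$ pairs $z_i=(x_i,y_i)$ and a depth $L\le\mathcal D$. After padding with zeros, the networks of this depth are described by $p\le C\mathcal W^2$ parameters. We partition the parameter space, one hidden layer at a time, according to the signs of the neuron inputs at the $4N$ points $x_i,y_i$.

On a cell where the signs in the earlier layers are fixed, each earlier neuron acts at each of these points as either $t^3$ or $0$, with derivative $3t^2$ or $0$. The $4N\mathcal W$ inputs of the next layer therefore agree on that cell with polynomials in the parameters. Their degrees are bounded in terms of $\mathcal D$. By Warren's bound, their signs split the cell into at most $(CN\mathcal W)^p$ parts.

On each final cell, $v(x_i)$, $\nabla v(x_i)$ and $v(y_i)$ are likewise polynomials of bounded degree in the parameters, and hence so is $F_v(z_i)$. The values $G_v(z_i)$ are determined by the signs of the $2N(2N+1)$ polynomials $F_v(z_i)/K-j/N$ with $|j|\le N$. There are at most $(CN^2)^p$ such sign vectors. Summing over cells and depths gives $S\le\mathcal D\,(CN^2\mathcal W)^{p\mathcal D}$, as required. □

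### 2.5. Main theorem

**Theorem 3.** *Let $u^*\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$, let $c_3>0$ be a bound for $\|u^*\|_{H^1}$, and let $\mathcal B\ge\mathcal B_0$. Consider either target (A) with any fixed $\beta>0$, or target (B) with $\beta=C_0\epsilon^{-2}$ for a sufficiently large constant $C_0$.*

*For every sufficiently large $C_1$ there is a constant $C_2$ with the following property. If $0<\epsilon\le\frac12$, $\mathcal E_{opt}=0$, and*

$$\mathcal D=\lceil\log_2d\rceil+3,\qquad\mathcal W=12d\Big\lfloor\frac{C_1c_3}\epsilon-4\Big\rfloor^d,\qquad M=N\ge C_2\Big(\frac1\epsilon\Big)^{2d+2}\log\frac1\epsilon,$$

*then*

$$\mathbb E\|u_\theta-u^*\|_{H^1(\Omega)}\le\Big(\mathbb E\|u_\theta-u^*\|^2_{H^1(\Omega)}\Big)^{1/2}\le\epsilon.$$

**Proof.** Whenever $0<\delta\le1$ and $\mathcal W\ge C\delta^{-d}$, Lemma 1 and Theorems 1 and 2 give

$$\mathbb E\|u_\theta-u^*\|_{H^1}^2\le C\frac{\|r\|_\partial^2}\beta+C(\delta^2+\beta\delta^4)+C\frac{\mathcal W^2\log(N\mathcal W)}N.\tag{8}$$

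We make each of the three terms at most $\epsilon^2/4$.

In case (A) the first term vanishes, and we put $C_0=\beta$. In case (B) neither $r$ nor $C$ depends on $\beta\ge1$, so a large $C_0$ suffices. In both cases $\beta\le C_0\epsilon^{-2}$.

With $\delta=\kappa\epsilon$, the second term is at most $C(\kappa^2+C_0\kappa^4)\epsilon^2$, so a small constant $\kappa$ suffices. The condition $\mathcal W\ge C\delta^{-d}$ then holds for all large $C_1$.

The third term decreases in $N\ge3$. For $C_2\ge1$ it is therefore at most $C'\epsilon^2(1+\log C_2)/C_2$, where $C'$ is independent of $C_2$ and $\epsilon$. A large $C_2$ completes the proof. □

**Remarks.**

1. An exact empirical minimizer need not exist. By Lemma 1, the theorem still holds when $\mathbb E\mathcal E_{opt}\le c\epsilon^2$ for a small constant $c$.
2. Lemma 1 and Theorem 2 hold for every $\mathcal B$ and every nonempty subclass of $\mathcal P$. The condition $\mathcal B\ge\mathcal B_0$ serves only to place the approximant in the class, which is assumed tacitly in [1].
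3. Equation (7) of [1] is written with $\mathcal L$, although the theorem concerns sampling. For a minimizer of $\mathcal L$ over $\mathcal P$, the same proof applies with $\mu$ in place of $\mu_N$ and $\mathcal E_{sta}=0$.

## 3. Examples

Throughout this section, $\Omega=(0,1)$, $g=-1$ and $h=0$. The examples are not used in the proof.

**Example 1 (target (B) requires $\beta\to\infty$).** We adapt [9, Remark 12]. For $f=2$, target (B) is $x(1-x)$ and target (A) is $x(1-x)+1/(2\beta)$. Fix $\beta$, a large $\mathcal B$, and any $C_1,C_2>0$. By (8), $u_\theta$ converges to target (A) as $\epsilon\to0$. Its expected $H^1$ distance from target (B) therefore tends to $1/(2\beta)$.

**Example 2 (the bound (3) cannot simply be dropped).** Keep $f=2$. The function $s(t)=\frac16\sum_{j=0}^3(-1)^j\binom3j\sigma(t-j)$ equals $0$ for $t\le0$ and $1$ for $t\ge3$. For large $n$, the network $\chi(x)=s(nx)+s(n-nx)-1$ has eight neurons, vanishes on $\partial\Omega$, and equals $1$ near every $X_i$. Hence $\widehat{\mathcal L}(t\chi)=-2t$ for $t>0$, and the empirical loss is unbounded below.

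**Example 3 (the constant $C_1$ must depend on the data).** Let $u^*=(1-\cos2\pi kx)/k$ with $k\in\mathbb N$, and $f=-(u^*)''$. This function is both targets, and its $H^1$ norm is bounded uniformly in $k$. A network $v$ of fixed size is piecewise polynomial, with bounded degree and a bounded number of pieces. So $v'$ changes sign at most $m$ times, with $m$ depending only on the size. Each period of $u^*$ on which $v'$ keeps its sign contributes at least $\pi^2/k$ to $\|v'-(u^*)'\|_{L^2}^2$. Thus $\|v-u^*\|_{H^1}^2\ge\pi^2(1-m/k)$, and no width depending only on $d$, $c_3$ and $\epsilon$ can suffice.

## 4. Conclusion

We have proved the convergence theorem of [1] with its stated depth, width, sample size and accuracy, after accounting for the bias of the boundary penalty. Two elementary inequalities replace most of the earlier machinery. Inequality (6) removes the obstacle term and the large boundary penalty from the statistical analysis, and inequality (7) turns a count of sign patterns directly into a rate of order $1/N$, up to a logarithm. As in [1], the optimization error of a concrete training algorithm is not estimated.
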